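\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\lt}{\rightsquigarrow}

\begin{document}
\title[Iterated subgroup reforms]{Iterated Subgroup Reforms and a Decomposability Dichotomy for Takayama's Index and Related Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask where a population can be led by successive reforms, each of which strictly lowers the poverty or inequality index of the subgroup it affects. The indices are continuous, symmetric, and either strictly monotone or, at fixed total income, strictly sensitive to progressive transfers. The subgroups overlap and connect the population, as regions and genders do. We prove a dichotomy. Either the indices order distributions as a single sum $\sum\varphi(x_i)$ does, or, in large populations with incomes in a given compact range, any distribution can be led to any other. In the transfer case the two distributions must have the same total, and the first must contain enough unequal pairs. For the Gini, Takayama, Sen, Kakwani and Shorrocks indices, one person more than a subgroup and one unequal pair suffice. Even random reforms, each cutting the Gini coefficient of a subgroup by a small enough fixed percentage, bring the expected Gini coefficient of $N$ persons close to $(N-1)/(2N)$ from every bounded initial density. For Takayama's index with randomly assigned regions and genders, with high probability all distributions with a given strict ranking and total are mutually reachable, while the decomposability gaps stay of the order of the inverse population size.
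\end{abstract}

\subjclass[2020]{Primary 91B82, 91B15; Secondary 60J05, 93B05}
\keywords{Welfare index; Decomposability gap; Subgroup consistency; Takayama's index; Gini coefficient; Reachability}
\maketitle

\section{Introduction}\label{sec1}

\subsection{General introduction, motivations and objectives}
Let $\nu$ persons have incomes $x_{(1)}\le\dots\le x_{(\nu)}$ and let $Z$ be a poverty line. Put $x^*_j=\min(x_{(j)},Z)$ and denote by $\mu$ the mean of these censored incomes. Takayama's index \cite{takayama} is their Gini coefficient,
\begin{equation}\label{tak}
T=1+\frac1\nu-\frac{2}{\mu\nu^2}\sum_{j=1}^{\nu}(\nu+1-j)\,x^*_j .
\end{equation}
Like the indices of Sen \cite{sen}, Kakwani \cite{kakwani} and Shorrocks \cite{sh95}, it weights persons by rank. Unlike those of Foster, Greer and Thorbecke \cite{fgt}, it is not decomposable: for a partition into groups $S$ with sizes $\nu_S$ and indices $T_S$, the gap
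\begin{equation}\label{gap}
gd=T-\sum_S\frac{\nu_S}{\nu}\,T_S
\end{equation}
need not vanish.

Haidara and Lo \cite{hl} proposed to estimate such gaps. Mergane, Haidara, Seck and Lo \cite{mhsl} did so for Takayama's index, classifying households by area and by gender. They found gaps that were small relative to the index and recommended treating it as decomposable in practice. The aim is to conduct and assess policy group by group.

We examine whether this can safely be done repeatedly. Call a \emph{reform} a change in the incomes of one group that strictly lowers the index of that group. What does a long succession of reforms guarantee for the whole population? Take four persons, and note that among triples with a given total the Gini coefficient is proportional to the range. In the sequence
\[
(30,30,30,90),\quad(11,30,69,70),\quad(11,43,44,82),\quad(22,23,43,92),
\]
each step redistributes the income of three persons and reduces their range by one. Yet the global Gini coefficient goes from $0.25$ to about $0.32$, and the last Lorenz curve lies below the first.

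We show that, unless the index is additive, there is no limit to this deterioration. The results go in three directions.

\medskip
\noindent(a) \emph{A dichotomy} (Theorem \ref{th1}). Consider continuous symmetric indices that are strictly monotone or strictly sensitive to transfers. Either they are ordinally additive, or reforms can lead from any distribution to any other. The second alternative concerns large populations with incomes in a compact range. For transfers, the total is fixed and the initial distribution must contain enough unequal pairs.

\medskip
\noindent(b) \emph{Fixed populations and random reforms} (Theorems \ref{th2} and \ref{th3}). For non-additive analytic indices with non-degenerate gradient, three persons outside one group suffice. For rank-linear indices one suffices. For the latter, even reforms drawn at random, each with a small enough fixed gain, carry any bounded initial density close to the uniform law on all distributions.

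\medskip
\noindent(c) \emph{Small gaps give no protection} (Theorem \ref{th4}). When regions and genders are assigned at random, Takayama's index can be moved freely, among distributions with a given strict ranking and total, by reforms that improve all regions and both genders in turn. Both gaps remain $O_{\mathbb P}(1/\nu)$ throughout.

\medskip
The closest earlier results are those of Shorrocks \cite{sh84,sh88} for inequality and of Foster and Shorrocks \cite{fs} for poverty. Under standard axioms, they show that an index which always follows its subgroup values is a transform of an additive one. Cowell \cite{cowell} gives examples of reversals. Zagier \cite{zagier} bounds the Gini coefficient of a composite population, and \cite{hs,komarova} are recent studies of its decomposition. These works concern one comparison within one partition. They tell us that a non-additive index reverses some comparison, but not whether reversals accumulate. Theorem \ref{th1} stands to them as McKelvey's theorem \cite{mckelvey} stands to Condorcet's paradox; see also Schofield \cite{schofield}. Money pumps against non-linear utility \cite{green} are a related phenomenon.

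Several ideas are borrowed. The alternative between an additive function and a cycle is that of Scott \cite{scott} in measurement theory and of Feinberg and Lavine \cite{fl} in thermodynamics. The link between inaccessible states and an entropy goes back to Carath\'eodory \cite{cara}. The limit law in (b) is that of the random exchange models of \cite{dy}, whose exchanges are not required to improve any index.

The rest of this section fixes the setting. Section \ref{sec2} proves the dichotomy, Section \ref{sec3} treats fixed populations, and Section \ref{sec4} contains the applications. Section \ref{sec5} concludes.

\subsection{Notations and setting}
Incomes lie in an open interval $X$, and a \emph{profile} is a vector of incomes. We treat two settings together, labelled by the number $d$ of conserved quantities.

\begin{itemize}
\item \emph{Monotone setting}, $d=0$. All profiles of the same length are \emph{comparable}. An \emph{elementary change} adds an amount of either sign to one income. An \emph{elementary improvement of amount} $\gamma>0$ adds $\gamma$ to one income.
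\item \emph{Transfer setting}, $d=1$. Profiles are comparable if they have the same length and the same total. An elementary change moves an amount from one person to another. An elementary improvement of amount $\gamma>0$ moves $\gamma$ to a person who was poorer than the donor by at least $2\gamma$.
\end{itemize}
A class of comparable profiles is a \emph{fibre}. An \emph{index of size} $n\ge d+2$ is a continuous symmetric function $I:X^n\to\R$ that is strictly lowered by every elementary improvement. Only its ordering of each fibre matters. We assume neither scale invariance nor replication invariance.

When $d=1$, finitely many elementary improvements equalize any profile. A constant profile is therefore the unique minimizer of $I$ in its fibre. Every other profile, and every profile when $d=0$, admits arbitrarily small elementary improvements.

Call $\varphi:X\to\R$ \emph{admissible} if it is continuous, and strictly decreasing ($d=0$) or strictly convex ($d=1$). Write $\Phi(x)=\sum_i\varphi(x_i)$. We say that $\varphi$ \emph{represents} $I$ if
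\[
I(x)\le I(y)\iff\Phi(x)\le\Phi(y)\qquad\text{for all comparable }x,y .
\]
A family of indices, possibly with a single member, is \emph{additive} if one admissible $\varphi$ represents all its members. The generalized entropy indices of a given order form such a family, as do the Foster--Greer--Thorbecke indices of a given positive order.

An index is \emph{rank-linear} if it orders each fibre as $\sum_ja_jx_{(j)}$ does, and we then identify it with this sum. Here $a_1<\dots<a_n$ if $d=1$, while the $a_j$ are negative and not all equal if $d=0$. The Gini coefficient is rank-linear with $d=1$ and $a_j=j$.

For poverty indices we take $X=(0,Z)$ and count only the poor. The non-poor members of a group keep their incomes and are absorbed into its index. The Sen, Shorrocks and Kakwani (positive order) indices are then rank-linear with $d=0$. Takayama's index is not monotone, but it is rank-linear with $d=1$ and $a_j=j$. So is the variant of \eqref{tak} used in \cite{mhsl}.

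A \emph{system} on $N$ persons is a finite collection of groups $S\subset\{1,\dots,N\}$, each with an index $I_S$ of size $|S|$. We require that the graph joining any two members of a common group be connected. Regions and genders form a system if every region contains both genders and every group has at least $d+2$ members.

A \emph{reform} of $x\in X^N$ replaces $x_S$, for one group $S$, by a comparable profile with a strictly lower value of $I_S$. It leaves the other incomes unchanged. We write $x\to y$ if a finite, possibly empty, sequence of reforms leads from $x$ to $y$. If the indices of the system form an additive family, every reform strictly lowers $\Phi$.

\section{The dichotomy for continuous indices}\label{sec2}

\begin{theorem}\label{th1}
Let $\I$ be a family of indices that is not additive. Then $\I$ has a finite subfamily $\I_0$ with the following property. For every compact interval $J\subset X$ and every $\delta>0$ there is an integer $k$ such that, in every system using all the indices of $\I_0$,
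\[
x\to y\qquad\text{for all comparable }x,y\in J^N,
\]
provided that $N\ge k$ (case $d=0$), or that $x$ contains $k$ disjoint pairs of persons whose incomes differ by at least $\delta$ (case $d=1$).
\end{theorem}

Denote by $x^{[k]}$ the $k$-fold replication of $x$.

\begin{corollary}\label{cor1}
Let an index $I_n$ be given for each $n\ge d+2$, and let every set of $n$ persons be a group with index $I_n$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] The family $(I_n)$ is additive.
\item[(ii)] For all comparable $x,y$, with $x$ non-constant if $d=1$, we have $x^{[k]}\to y^{[k]}$ for all large $k$.
\end{enumerate}
\end{corollary}

Indeed, Theorem \ref{th1} gives (ii) when (i) fails, and under (i) reforms cannot raise $\Phi$. Subgroup consistency requires that every reform lower the global index. The corollary obtains additivity from far less: one pair $(x,y)$ as in (ii) that stays inaccessible under replication.

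Four lemmas precede the proof. Write $x\lt y$ if $y$ lies in the closure of $\{z:x\to z\}$. An \emph{$I$-step} replaces the incomes of \emph{any} $n$ persons by a comparable profile without raising $I$. It is \emph{strict} if it lowers $I$.

\begin{lemma}\label{lem1}
In any system the following hold.
\begin{enumerate}
\item[(a)] The relation $\lt$ is transitive.
\item[(b)] $x\lt y$ if $y$ is a permutation of $x$, or if $y$ results from $x$ by an $I$-step for an index $I$ used in the system.
\item[(c)] If $x\lt y'$ for all $y'$ in a neighbourhood of $y$ in its fibre, then $x\to y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $y\to z$, then $y'\to z+(y'-y)$ for $y'$ close to $y$: use the same increments, and note that strict inequalities persist. Hence $x\lt y\to z$ implies $x\lt z$. Now take closures.

(b) First consider an $I_S$-step on the group $S$ itself. If $y_S$ admits small elementary improvements, these are reforms of $x$ converging to $y$. Otherwise $y_S$ is the unique minimizer in its fibre, so $y=x$ or the step is a reform. This covers permutations within a group. By connectedness these generate all permutations. Conjugating by a permutation then gives $I_S$-steps on any $|S|$ persons.

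(c) It suffices to find an open subset of the fibre, meeting every neighbourhood of $y$, all of whose points lead to $y$. If $d=0$, take the profiles strictly below $y$ in each coordinate.

If $d=1$, fix a spanning tree of the graph of the system. Starting from $y$, make along each edge in turn a transfer that strictly increases the absolute difference of the two incomes. The allowed vectors of signed amounts form an open subset of $\R^{N-1}$ with $0$ in its closure. The resulting profile is an injective affine function of this vector. Undoing the transfers in reverse order is a sequence of reforms.
\end{proof}

The next lemma says that an improvement at one place pays for any small change elsewhere.

\begin{lemma}\label{lem2}
Let $I$ be an index of size $n$, let $J\subset X$ be a compact interval, and let $\gamma>0$. There is $h>0$ with the following property. Suppose that $N\ge n$, that $z,z'\in J^N$, and that $z'$ results from $z$ by an elementary improvement of amount $\gamma$, together with an elementary change of amount at most $h$ among other persons. Then $d+1$ strict $I$-steps lead from $z$ to $z'$. If $z$ and $z'$ are rational, so is the intermediate profile.
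\end{lemma}

\begin{proof}
By compactness, elementary improvements of amount $\gamma$ or $\gamma/2$ within $J^n$ lower $I$ by at least some $\kappa>0$. Choose $h$ so that moving each coordinate of a point of $J^n$ by at most $h$ keeps it in $X^n$ and changes $I$ by less than $\kappa/2$. If $d=0$, make both changes in one step.

If $d=1$, write $z'=z+\gamma(e_a-e_b)+t(e_p-e_q)$, where the $e_i$ are the coordinate vectors and $|t|\le h$. Pass through
\[
w=z+\tfrac\gamma2(e_a-e_b)+t(e_p-e_a).
\]
The first step involves only $a,b,p$, and the second only $a,b,q$. Complete each triple to a set of $n$ persons. For $t=0$ each step stays in $J^N$ and lowers $I$ by at least $\kappa$. So both steps are strict for $|t|\le h$.
\end{proof}

We shall combine this with a simple fact.

\medskip
\noindent\textbf{(F)} Two comparable profiles of $J^r$ are joined within $J^r$ by at most $r\lceil|J|/h\rceil$ elementary changes of amount at most $h$. These can be taken rational if the profiles are.

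\medskip
\noindent To see this, move the incomes monotonically toward their targets, in at most $r$ stages, each of which brings one more income to its target. Then divide each stage into equal parts.

\begin{lemma}\label{lem3}
Let $\varphi$ be admissible. Suppose that $I(v)<I(u)$ implies $\Phi(v)\le\Phi(u)$ for a dense set of comparable pairs $(u,v)$. Then $\varphi$ represents $I$.
\end{lemma}

\begin{proof}
By continuity the implication holds for all comparable pairs. If $I(v)\le I(u)$, then $v$ either minimizes $\Phi$ in its fibre or is a limit of its own elementary improvements. In both cases $\Phi(v)\le\Phi(u)$. If $I(v)<I(u)$, a small elementary improvement $u'$ of $u$ still has $I(v)<I(u')$. Hence $\Phi(v)\le\Phi(u')<\Phi(u)$.
\end{proof}

\begin{lemma}\label{lem4}
If $\I$ is not additive, there are $I_1,\dots,I_R\in\I$, not necessarily distinct, and comparable pairs $(u^r,v^r)$ with $I_r(v^r)<I_r(u^r)$, such that $(v^1,\dots,v^R)$ is a permutation of $(u^1,\dots,u^R)$.
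\end{lemma}

\begin{proof}
For a profile $u$ let $[u]=\sum_i\delta_{u_i}$ be its counting measure. Let $V$ be the real span of the vectors $[u]-[v]$, where $u,v$ are comparable rational profiles of any length. Let $\K\subset V$ be the set of non-empty positive combinations of those generators for which $I(v)<I(u)$ for some $I\in\I$. The generators have integer coordinates. So if $0\in\K$, there is a relation with positive integer coefficients, and this is the assertion. We suppose $0\notin\K$ and show that $\I$ is additive.

Let $\tau=[u]-[v]$, where $v$ is a rational elementary improvement of $u$. Adding persons whose incomes do not change shows that $\tau\in\K$. Let $J$ be a compact interval containing the incomes of $u$ and $v$. By Lemma \ref{lem2}, there is $h>0$ such that
\begin{equation}\label{lever}
\tau+\sigma\in\K
\end{equation}
whenever $\sigma$ is the vector of a rational elementary change within $J$ of amount at most $h$. Since $J$ is arbitrary, (F) shows that $L\tau+w\in\K$ for large $L$ when $w$ is a generator of $V$. The set of generators is symmetric, so the same holds for every $w\in V$.

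Thus $\tau$ is an algebraic interior point of the convex cone $\K$. By the Hahn--Banach theorem there is a non-zero linear form $\ell$ on $V$ with $\ell\ge0$ on $\K$. Every such $\tau$ is interior, so $\ell(\tau)>0$ for all of them. Extend $\ell$ linearly to all finitely supported signed measures on $X\cap\mathbb Q$, and put $\varphi(t)=\ell(\delta_t)$.

If $d=1$, then $\varphi$ is strictly midpoint convex on $X\cap\mathbb Q$. Any three rationals lie on an arithmetic progression, so $\varphi$ is convex there. It therefore extends to a continuous strictly convex function on $X$.

If $d=0$, then $\varphi$ is strictly decreasing. By \eqref{lever}, $|\varphi(s)-\varphi(t)|\le\ell(\tau)$ for rational $s,t\in J$ with $|s-t|\le h$. Splitting an elementary improvement into many parts makes $\ell(\tau)$ as small as we wish. So $\varphi$ is locally uniformly continuous and extends to an admissible function.

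In both cases $\ell\ge0$ on $\K$ gives the hypothesis of Lemma \ref{lem3} for every $I\in\I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take the data of Lemma \ref{lem4}. Put $\I_0=\{I_1,\dots,I_R\}$, let $u=(u^1,\dots,u^R)$, and let $m$ be the length of $u$. We first show that $m$ persons holding the incomes $u$ can rearrange all the other incomes at will. We then show how to assemble such a set of persons and how to dissolve it.

\emph{Step 1.} Choose $\tilde v^1$ such that $v^1$ is an elementary improvement of $\tilde v^1$ and still $I_1(\tilde v^1)<I_1(u^1)$. By Lemma \ref{lem1}, the $m$ persons can be moved from $u$ to $(\tilde v^1,v^2,\dots,v^R)$. One elementary improvement and a permutation bring them back to $u$. By Lemma \ref{lem2}, this improvement can be accompanied by an elementary change among the other persons, of any amount below a threshold that is uniform on compact intervals. Repeating the cycle and using (F), we get
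\begin{equation}\label{engine}
(u,w)\lt(u,w')\qquad\text{for all comparable }w,w'\in X^{N-m}.
\end{equation}

\emph{Step 2.} Let $J_1\subset X$ be a compact interval whose interior contains $J$ and the entries of $u$. Choose $0<\gamma\le\delta/2$ with $J_2=J_1+[-\gamma,\gamma]\subset X$. Let $h$ be given by Lemma \ref{lem2} for $I_1$, $J_2$ and $\gamma$. Put
\[
M=\lceil m|J_1|/\gamma\rceil,\qquad L=(m+M)\lceil|J_2|/h\rceil,\qquad k=L+m+M .
\]
Reserve $L$ persons if $d=0$, or $L$ of the given pairs if $d=1$. Among the remaining persons choose disjoint sets $E$ and $B$ of sizes $m$ and $M$.

For $z\in J_1^N$, define $z^\#$ by giving the incomes $u$ to $E$ and, if $d=1$, shifting all incomes in $B$ by the common amount that restores the total. This amount is at most $\gamma$, so $z^\#\in J_2^N$.

By (F), at most $L$ elementary changes of amount at most $h$ turn $x$ into $x^\#$ on $E\cup B$. Accompany each of them by an elementary improvement of amount $\gamma$ on a fresh reserved person or pair. Lemmas \ref{lem1} and \ref{lem2} give $x\lt x'$ for a profile $x'$ equal to $u$ on $E$.

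\emph{Step 3.} Let $z\in J_1^N$ be comparable with $x$. By (F), $L'\le L$ elementary changes of amount at most $h$ turn $z^\#$ into $z$ on $E\cup B$. Define $z'$ from $z^\#$ by undoing an elementary improvement of amount $\gamma$ on $L'$ reserved persons or pairs. That is, lower the income by $\gamma$, or move $\gamma$ from the poorer member to the richer, breaking ties arbitrarily.

Then $z'\in J_2^N$, and $z'\lt z$ by Lemmas \ref{lem1} and \ref{lem2}. Both $x'$ and $z'$ equal $u$ on $E$, so \eqref{engine} gives $x'\lt z'$. Hence $x\lt z$. Since $J_1^N$ is a neighbourhood of $y$, Lemma \ref{lem1}(c) gives $x\to y$.
\end{proof}

\section{Populations of fixed size}\label{sec3}

\subsection{Introduction}
Theorem \ref{th1} needs a large population and a well-chosen sequence of reforms. We now remove the first requirement for analytic indices. We then show that reforms drawn at random also lose all memory of the initial distribution.

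\subsection{Notation}
An index $I$ is \emph{regular} if it is real-analytic on the set of profiles with distinct incomes, and satisfies there
\[
\partial_iI<0\quad(d=0),\qquad\qquad(x_i-x_j)(\partial_iI-\partial_jI)>0\ \text{ for }i\ne j\quad(d=1).
\]
We consider systems on $N$ persons that satisfy one of two conditions.
\begin{itemize}
\item[(H1)] Some group uses a regular non-additive index $I$ of size $n\le N-d-2$.
\item[(H2)] Some group uses a rank-linear index $I$ of size $n\le N-1$.
\end{itemize}

Fix a fibre $\Omega\subset X^N$. When $\Omega$ is bounded, let $\lambda$ be its normalized Lebesgue measure and fix probabilities $p_S>0$ on the groups. For $\theta\in(0,1]$, the \emph{random reform process} $(x^t)_{t\ge0}$ repeats the following operations.
\begin{enumerate}
\item Choose a group $S$ with probability $p_S$.
\item Redraw $x_S$ from $\lambda$, conditionally on the other incomes and on $I_S(x_S)$.
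\item Multiply by $\theta$ the deviations of the incomes in $S$ from their mean ($d=1$), or their shortfalls from $Z$ ($d=0$, $X=(0,Z)$).
\end{enumerate}
We assume that $x^0$ has a density with respect to $\lambda$. Then $x^t$ has a density $f_t$. If $\theta=1$, each move leaves the index of the chosen group unchanged. If $\theta<1$, each move is almost surely a reform.

\subsection{The theoretical results}

\begin{theorem}\label{th2}
Under \textup{(H1)} or \textup{(H2)}, we have $x\to y$ for all comparable $x,y\in X^N$, provided that $x$ is not constant when $d=1$.
\end{theorem}

\begin{theorem}\label{th3}
Let $\Omega$ be bounded.
\begin{enumerate}
\item[(i)] Under \textup{(H1)} or \textup{(H2)}, and for $\theta=1$, the law of $x^t$ converges to $\lambda$ in total variation.
\item[(ii)] Under \textup{(H2)} there is $\rho\in[0,1)$, depending only on the system, on $(p_S)$ and on $\Omega$, with the following property. If $\theta^N>\rho$ and $f_0\in L^2(\lambda)$, then $\chi_t=\int(f_t-1)^2\,d\lambda$ satisfies
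\begin{equation}\label{chi}
\chi_t\le\Big(\frac{\rho}{\theta^N}\Big)^t\chi_0+\frac{1-\theta^N}{\theta^N-\rho}\qquad(t\ge0).
\end{equation}
\end{enumerate}
\end{theorem}

Both theorems rest on one lemma. Let $H$ be the tangent space of $\Omega$, and let $W=\{z\in\Omega:z_1<\dots<z_N\}$, a convex open subset of $\Omega$. For $z\in W$ and any set $S$ of $n$ persons, put
\[
D_S(z)=\{v\in H:\ v=0\text{ outside }S,\ \ \nabla I(z_S)\cdot v_S=0\}.
\]

\begin{lemma}\label{lem5}
Let $W^\circ$ be the set of $z\in W$ at which the spaces $D_S(z)$ span $H$. Under \textup{(H2)}, $W^\circ=W$. Under \textup{(H1)}, $W^\circ$ is open, connected and of full measure in $W$.
\end{lemma}

\begin{proof}
Call a vector \emph{trivial} if it is zero ($d=0$) or constant ($d=1$). Call it \emph{non-degenerate} if it has no zero entry ($d=0$) or no repeated entry ($d=1$). Gradients of $I$ at profiles with distinct incomes are non-degenerate. Write $g\sim g'$ if $g'=\alpha+\beta g$ with $\beta\ne0$, where $\alpha=0$ if $d=0$. For non-degenerate $g$, any $d+1$ entries determine $\alpha$ and $\beta$.

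Call a profile $z$ with distinct incomes, of any length at least $n$, \emph{coherent} if there is a non-trivial vector $c$ such that
\[
c_S=\alpha_S+\beta_S\nabla I(z_S)\quad\text{for all $n$-sets }S\qquad(\alpha_S=0\text{ if }d=0).
\]
By duality, $z$ is coherent exactly when the spaces $D_S(z)$ fail to span.

Suppose that $\beta_S=0$ for some $S$. A set $S'$ differing from $S$ in one person shares $n-1\ge d+1$ persons with it, so $\beta_{S'}=0$. Continuing in this way, $c$ would be trivial. Hence $c_S\sim\nabla I(z_S)$ for every $S$, and $c$ is non-degenerate. In particular, every subprofile of length $n+1$ of a coherent profile is coherent.

\emph{Step 1: the case \textup{(H2)}.} Suppose that $z_1<\dots<z_{n+1}$ is coherent, and let $S_j$ omit person $j$. The persons common to $S_j$ and $S_{j+1}$ have the same ranks in both sets. So the two sets have the same coefficients $\alpha,\beta$. The remaining person has rank $j$ in either set, so $c_j=c_{j+1}$. Thus $c$ is constant. This is impossible, because $c_{S_1}\sim(a_1,\dots,a_n)$ and the $a_j$ are not all equal.

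\emph{Step 2: if $I$ is regular and all profiles of length $n+1$ with distinct incomes are coherent, then $I$ is additive.} Regard a profile with distinct incomes as a subset of $X$. For an $n$-set $A\subset X$, regard the gradient as a function $g_A$ on $A$.

Fix a set $B\subset X$ of $d+1$ points and a non-degenerate function on $B$. For $A\supset B$, let $\hat g_A\sim g_A$ be normalized to equal this function on $B$. If two such sets differ in one point, their union is coherent, so their normalized gradients agree on the intersection. Any two $n$-sets containing $B\cup\{t\}$ are linked by single exchanges that keep $B\cup\{t\}$. Hence $\psi(t)=\hat g_A(t)$, for $A\supset B\cup\{t\}$, defines a function on $X$.

We claim that $g_A\sim\psi|_A$ for every $n$-set $A$, and argue by induction on $|B\setminus A|$. Take $b\in B\setminus A$, and let $c$ be a vector witnessing the coherence of $U=A\cup\{b\}$. There are two distinct points $a,a'\in A\setminus B$. By induction, $c\sim\psi$ on $U\setminus\{a\}$ and on $U\setminus\{a'\}$. These sets share $n-1\ge d+1$ points, so the two relations have the same coefficients. Thus $c\sim\psi$ on $U$, which proves the claim.

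Varying one point of $A$ while the others stay fixed shows that $\psi$ is continuous. It has no zero ($d=0$) or is injective ($d=1$). After a change of sign, a primitive $\varphi$ of $\psi$ is admissible. On the ordered part $W'$ of any fibre of $X^n$, the differentials of $I$ and $\Phi$ are then non-zero and positively proportional. So $\Phi$ is locally constant on each level set of $I$ in $W'$.

It remains to make this global. Let $\Gamma$ be the cone generated by the vectors $e_i$ ($d=0$) or $e_i-e_{i+1}$ ($d=1$). In $W'$, both $I$ and $\Phi$ strictly decrease in every non-zero direction of $\Gamma$. Given $u,v\in W'$, there are $w,w'\in W'$ such that $p-w$ and $w'-p$ lie in $\Gamma\setminus\{0\}$ for all $p$ in the segment $[u,v]$.

For $d=0$ the existence of $w,w'$ is clear. For $d=1$ it is a condition on partial sums. Take $w'$ nearly constant. Choose $s<s'$ in $X$ strictly enclosing the entries of $u$ and $v$, and take $w$ near the ordered profile of the fibre whose entries lie in $[s,s']$ and, with at most one exception, equal $s$ or $s'$.

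The broken line from $w$ through $p$ to $w'$ meets the level set $\{I=I(u)\}$ at exactly one point $\pi(p)$, which depends continuously on $p$. Hence $\Phi(\pi(v))=\Phi(\pi(u))=\Phi(u)$. If $I(v)<I(u)$, then $\pi(v)$ precedes $v$ on its broken line, so $\Phi(v)<\Phi(u)$. By symmetry and Lemma \ref{lem3}, $\varphi$ represents $I$.

\emph{Step 3: the case \textup{(H1)}.} The orthogonal projections onto the spaces $D_S(z)$ depend analytically on $z$. These spaces span exactly when the sum of the projections has non-zero determinant on the tangent space. So $W^\circ$ is open. Likewise, the coherent ordered profiles of length $n+1$ form the zero set $\mathcal N$ of an analytic function on a connected open set. By Step 2 this function is not identically zero, so $\mathcal N$ is a null set.

Let $\xi$ be the direction of an elementary change. It involves $d+1$ persons, so it leaves a set $U$ of $n+1$ persons untouched. The affine map $z\mapsto z_U$ sends the affine hull of $\Omega$ onto $\R^{n+1}$ and is constant along $\xi$. If $z\in W$ is coherent, then $z_U\in\mathcal N$. Therefore almost every line of direction $\xi$ misses $W\setminus W^\circ$. In particular $W^\circ$ has full measure.

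Finally, join two points of $W^\circ$ by a polygonal path in $W$ whose edges have elementary directions. Almost every small translate of this path lies in $W^\circ$. As $W^\circ$ is open, the two points lie in the same component.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Near $z\in W^\circ$, choose smooth vector fields $V_1,\dots,V_r$ forming a basis of $H$, with each $V_i$ taking values in some $D_{S_i}$. Following $V_i$ in either direction is an $I$-step. By the inverse function theorem, compositions of the $r$ flows cover a neighbourhood of $z$.

Hence, by Lemma \ref{lem1}, the classes of the equivalence relation ``$z\lt z'$ and $z'\lt z$'' on $W^\circ$ are open. By Lemma \ref{lem5} there is only one class. Taking closures and permutations, $z\lt z'$ for all $z\in W^\circ$ and $z'\in\Omega$.

Next, $x\lt z$ for all $z$ in some non-empty open subset of $\Omega$. If $d=0$, raise each income. If $d=1$, elementary improvements and permutations lead to every point of the convex hull of the permutations of $x$, by the Hardy--Littlewood--P\'olya theorem \cite{moa}. This hull has non-empty interior in $\Omega$ because $x$ is not constant. After a permutation, the open set meets $W^\circ$. So $x\lt z'$ for all $z'\in\Omega$, and Lemma \ref{lem1}(c) applies.
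\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
We work in $L^2(\lambda)$, viewing the redrawing as a projection, as in \cite{dks}. Let $E_S$ be the conditional expectation given the incomes outside $S$ and $I_S(x_S)$, and let $P=\sum_Sp_SE_S$. For $\theta=1$ we have $f_{t+1}=Pf_t$. For $f\in L^2(\lambda)$ put
\[
\varepsilon^2=\|f\|^2-\langle Pf,f\rangle=\sum_Sp_S\|f-E_Sf\|^2 .
\]
Below, $C$ denotes constants independent of $f$.

The function $E_Sf$ is invariant under permutations of $S$. These generate the symmetric group, so
\begin{equation}\label{perm}
\|f\circ\sigma-f\|\le C\varepsilon\qquad\text{for every permutation }\sigma .
\end{equation}
Let $S_0$ be the group using $I$, and compose $E_{S_0}f$ with permutations. For \emph{every} set $S$ of $n$ persons we obtain a function $F_S$, depending only on the incomes outside $S$ and on $I(x_S)$, such that
\begin{equation}\label{approx}
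\|f-F_S\|\le C\varepsilon .
\end{equation}

(i) The operator $P$ is self-adjoint with spectrum in $[0,1]$. So $P^t$ converges strongly to the projection onto its fixed space. If $Pf=f$, then $\varepsilon=0$. By \eqref{approx}, $f$ is then almost everywhere invariant under the local flows of the fields $V_i$ above. Thus $V_if=0$ in the sense of distributions, and $f$ is locally constant almost everywhere on $W^\circ$.

By Lemma \ref{lem5} and \eqref{perm}, $f$ is constant almost everywhere on $\Omega$. Hence $P^tf\to\int f\,d\lambda$ in $L^2$. This extends to $L^1$ by density, since $P$ is a contraction of $L^1$.

(ii) We first prove a spectral gap. Local-to-global arguments of this kind were used for coordinate hit-and-run in \cite{nrs}. We need the following special case of the chain inequality of Iwaniec and Nolder \cite{in} and Chua \cite{chua}. \emph{Let $O\subset\R^r$ be bounded, open and convex, and let $f,g\in L^2(O)$. Suppose that $\int_Q|f-f_Q|^2\le\int_Qg^2$ for every axis-parallel cube $Q\subset O$, where $f_Q$ is the mean of $f$ on $Q$. Then $\int_O|f-a|^2\le C_O\int_Og^2$ for some constant $a$.}

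Under (H2) the spaces $D_S$ are constant on $W$ and span $H$. Use as coordinate axes a basis $v_1,\dots,v_r$ of $H$ with $v_i\in D_{S_i}$. On $W$, the function $F_{S_i}$ does not depend on the $i$th coordinate. The Efron--Stein inequality \cite{es} gives, for every cube $Q\subset W$,
\[
\int_Q|f-f_Q|^2\le\int_Q\sum_{i=1}^r|f-F_{S_i}|^2 .
\]
The chain inequality and \eqref{approx} yield $\int_W|f-a|^2\,d\lambda\le C\varepsilon^2$. By \eqref{perm}, the same bound holds on $\Omega$ with a larger constant. So there is $\rho\in[0,1)$ such that every probability density $f\in L^2(\lambda)$ satisfies
\[
\langle Pf,f\rangle\le1+\rho\|f-1\|^2 .
\]

Operation (3) is an injective affine map of $\Omega$ into itself, with Jacobian $\theta^{|S|-d}\ge\theta^N$. It multiplies the squared $L^2$ norm of a density by at most $\theta^{-N}$. By convexity of the squared norm,
\[
1+\chi_{t+1}\le\theta^{-N}\sum_Sp_S\|E_Sf_t\|^2=\theta^{-N}\langle Pf_t,f_t\rangle\le\theta^{-N}(1+\rho\chi_t).
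\]
Iterating gives \eqref{chi}.
\end{proof}

\noindent\textbf{Remark.} The bound on $N$ in (H2) is best possible: if $N=n$ and $I$ is the only index, every reform lowers $I$ globally.

Analyticity in (H1) cannot be weakened to smoothness. Take $X=\R$, $d=1$, and let all triples be groups, with the index
\[
I=Q+\eta(Q)\,(x_{(3)}-x_{(1)}).
\]
Here $Q$ is the sum of squared deviations from the mean, and $\eta$ is smooth, non-decreasing, and zero exactly on $[0,1]$. If a whole population has $Q\le1$, every reform lowers its $Q$.

Yet $I$ is not additive. A representing $\Phi$ would be constant on the circles of fixed total and fixed $Q\le1$. After mollifying $\varphi$, this says that $\varphi'$ is locally affine, so $\varphi$ would be quadratic. But $I$ is not constant on the larger circles. The same example shows that Theorem \ref{th1} needs a lower bound on the initial inequality.

\section{Applications}\label{sec4}

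\noindent\textbf{A - The Gini coefficient.} Let $X=(0,\infty)$, and let every group of a system use the Gini coefficient $G$. Suppose that some group is smaller than the population; four persons with all their triples are an example. By Theorem \ref{th2}, any inequality, however slight, can be turned into any distribution of the same total.

In the random process, every move multiplies the Gini coefficient of the chosen group by exactly $\theta$. Under $\lambda$, the income shares are those of $N$ independent exponential variables, so $\int G\,d\lambda=(N-1)/(2N)$. For $\theta^N>\rho$ and every bounded initial density, \eqref{chi} gives
\[
\limsup_{t\to\infty}\Big|\,\mathbb E\,G(x^t)-\frac{N-1}{2N}\Big|\le\Big(\frac{1-\theta^N}{\theta^N-\rho}\Big)^{1/2}.
\]
The right side tends to $0$ as $\theta\to1$. A society may thus start arbitrarily close to equality, record the same percentage fall of the local Gini coefficient at every date forever, and settle near the inequality of the exponential law.

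\medskip
\noindent\textbf{B - The Sen, Kakwani and Shorrocks indices.} Theorem \ref{th2} applies with $d=0$, $n=2$ and $N=3$. Three persons just below the poverty line can all be brought arbitrarily close to zero income by reforms, each of which strictly lowers the poverty index of the two persons concerned.

\medskip
\noindent\textbf{C - Takayama's index and the decomposability gap.} Theorems \ref{th2} and \ref{th3} apply to Takayama's index, with reforms that preserve the headcount and the total income of the poor in the group. One might hope that the reforms they use would be revealed by a large gap \eqref{gap}. We show that this need not happen.

Consider $\nu$ persons, of whom persons $1,\dots,N$ are poor, with incomes $x_1<\dots<x_N$. Each person independently receives a label (region, gender) in $\{1,\dots,K\}\times\{1,2\}$. Here $K\ge2$ and the $2K$ label probabilities are fixed and positive. Let $W$ be the ordered part of a fibre of $(0,Z)^N$, with $d=1$. Assume that the censored mean $\mu$ is at least a fixed $\mu_0>0$. The index is \eqref{tak}.

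\begin{theorem}\label{th4}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] With probability tending to one, any two profiles $x,y\in W$ are joined by a finite sequence in $W$ of the following kind. At odd dates, Takayama's index strictly falls in every region, and the total income of each region is unchanged. At even dates the same holds for both genders.
\item[(ii)] For both classifications, $\sup_{z\in W}|gd(z)|=O_{\mathbb P}(1/\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) With probability tending to one, every label is carried by at least two poor persons, and some four consecutive poor persons $j,\dots,j+3$ carry the labels $(1,1),(1,1),(1,2),(1,1)$. Assume that both events occur.

For each region or gender $S$, let $r_S(i)$ be the rank of $i$ in $S$. Let $H_S$ be the space of zero-sum vectors supported on the poor of $S$. On $H_S$ put $\ell_S(v)=\sum_ir_S(i)v_i$, and let $D_S=\ker\ell_S$. A move $v\in H_S$ within $W$ lowers $T_S$ exactly when $\ell_S(v)<0$.

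The spaces $D_S$ span $H$. Indeed, a vector $c$ orthogonal to all of them is, on the poor of each $S$, an affine function of $r_S$. Let $\beta$ and $\beta'$ be its slopes in region $1$ and gender $1$. Then
\[
c_{j+1}-c_j=\beta=\beta',\qquad c_{j+3}-c_{j+1}=2\beta=\beta',
\]
so $c$ is constant on region $1$. Each gender has two poor members in that region. Hence $c$ takes this same constant value on both genders.

Choose $w_S\in H_S$ with $\ell_S(w_S)<0$, and decompose $y-x-\sum_Sw_S$ along the spaces $D_S$. This gives
\[
y-x=\sum_Su_S,\qquad u_S\in H_S,\quad\ell_S(u_S)<0 .
\]
Let $u$ be the sum of the $u_S$ over the regions, and $u'$ their sum over the genders. Starting from $x$, add $u/M$ and $u'/M$ alternately, $M$ times each. The path ends at $y$ and stays within $\|u\|/M$ of the segment $[x,y]$. It therefore lies in $W$ for large $M$.

(ii) For $t\in[0,Z)$, let $\bar F(t)$ and $\bar F_S(t)$ be the proportions of incomes above $t$ in the population and in $S$. With integrals over $[0,Z)$, we have $\mu=\int\bar F$ and $T=1-\mu^{-1}\int\bar F^2$, and similarly in each group. Expanding the square and using $\bar F=\sum_S(\nu_S/\nu)\bar F_S$ gives
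\[
gd=\sum_S\frac{\nu_S}{\nu\mu_S}\int\Big(\bar F_S-\frac{\mu_S}{\mu}\bar F\Big)^2 .
\]
The quantity $\Delta=\max_S\sup_t|\bar F_S(t)-\bar F(t)|$ depends only on the labels and the ranking, so it is the same for all $z\in W$. Kolmogorov's maximal inequality gives $\Delta=O_{\mathbb P}(\nu^{-1/2})$. Since $|\mu_S-\mu|\le Z\Delta$, we obtain, whenever $Z\Delta<\mu_0$,
\[
0\le gd(z)\le\frac{Z(1+Z/\mu_0)^2\,\Delta^2}{\mu_0-Z\Delta}\qquad(z\in W).\qedhere
\]
\end{proof}

For instance, let everybody be poor, with mean income $Z/100$. For large $\nu$, the set $W$ contains profiles with $T<0.01$ and profiles with $T>0.98$. Theorem \ref{th4} leads from the former to the latter with an improvement in every reporting group at every date. All along, both gaps are of smaller order than $\nu^{-1/2}$, the scale of the confidence intervals of \cite{hl,mhsl}.

\section{Conclusion}\label{sec5}

A small decomposability gap justifies recomposing an index at one date, which is the use studied in \cite{hl,mhsl}. It does not justify steering policy by subgroup values when the classification changes between dates. For continuous symmetric indices that are strictly monotone or strictly sensitive to transfers, subgroup reforms either always lower one additive measure or, under the size conditions of Theorems \ref{th1} and \ref{th2}, can reach every comparable distribution. Takayama's index falls in the second case, as do those of Gini, Sen, Kakwani and Shorrocks. Our proofs give no explicit values for the threshold $k$, the constant $\rho$ or the number of reforms needed, and they do not cover reforms that move persons across the poverty line.

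\end{document}
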